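# A Short Proof of Strong Duality in Optimal Stopping of One-dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the strong duality theorem of Helmes and Stockbridge for discounted optimal stopping of a one-dimensional diffusion. The theorem states that a two-point hitting rule is optimal and that its reward is the attained minimum of a linear program in two variables. The reward function may take either sign. It is assumed only to be upper semicontinuous and negligible, relative to the corresponding fundamental solution, at each inaccessible boundary. Stopping is enforced upon absorption, and the constraints are imposed at the states the process can occupy. The proof is an additive form of the balancing argument of Beibel and Lerche. For an interior initial value, one application of the intermediate value theorem to two Lipschitz functions yields both the stopping locations and the dual solution, with no cases according to the form of the optimal rule. The condition on difference quotients in the original theorem is not needed.

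**Keywords.** optimal stopping, linear programming, strong duality, harmonic majorant, one-dimensional diffusion

**MSC Classification.** Primary: 60G40 Secondary: 60J60

## 1 Introduction

This paper gives a short, self-contained proof of the main result of Helmes and Stockbridge [8, Theorem 4.6]. The proof uses the strong Markov property, the classical formula for the Laplace transform of a hitting time and the intermediate value theorem.

Let $X$ be a regular diffusion on an interval with endpoints $-\infty\le x_l<x_r\le\infty$, satisfying
$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x. \tag{1.1}$$
Denote its generator by $A$ and the underlying filtration, relative to which $X$ is strong Markov, by $\{\mathcal F_t\}$. As in [8], each endpoint is natural, entrance-not-exit or exit-not-entrance, and infinite endpoints are natural. We call the first two types *inaccessible*. We call the third *absorbing*, since $X$ stays at such a point once it arrives. The initial value $x$ is an interior point or an entrance boundary point. Let $S$ be the set of states that $X$ can occupy; it consists of $(x_l,x_r)$, the absorbing endpoints and $x$ itself.

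Given a discount rate $\alpha>0$ and a reward function $g_r:S\to\mathbb R$, the problem is to find
$$V_r(x)=\sup_{\tau\in\mathcal A}J_r(\tau;x),\qquad J_r(\tau;x)=E\left[e^{-\alpha\tau}g_r(X(\tau))\right], \tag{1.2}$$
where the reward is $0$ on $\{\tau=\infty\}$. Here $\mathcal A$ is the set of $\{\mathcal F_t\}$-stopping times $\tau\le\zeta$, and $\zeta\in(0,\infty]$ is the time of absorption. A smaller class of stopping times is used in [8]. It contains the two-point rules defined below, so our theorem holds for that class as well.

Problem (1.2) is the reduced problem [8, (2.11)] to which the strong duality theorem refers. It comes from a problem with running reward $r$ and terminal reward $g$ by setting $g_r=g+f_r$, where $Af_r-\alpha f_r=r$. For instance, when $f_r(y)=-E_y\int_0^\infty e^{-\alpha t}r(X(t))\,dt$ converges absolutely, the strong Markov property shows that the original objective is $J_r(\tau;x)-f_r(x)$.

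Three boundary conventions, which [8] does not spell out, are fixed in this paper:

- stopping occurs no later than $\zeta$;
- the dual constraints are imposed on $S$;
- a two-point rule started at an entrance boundary need not stop at once.

They have no effect when both boundaries are natural. Section 5 shows that the theorem can fail without them.

Several routes to results of this type are known. Helmes and Stockbridge maximize an explicit formula for the reward of a two-point rule. They then construct a dual solution in separate cases, according as $x$ lies in the continuation region, on its boundary or inside the stopping region. This requires a condition on the difference quotients of $g_r$ [8, Condition 4.5].

A second route describes the value function as a least concave majorant after a change of variables; see Dynkin and Yushkevich [7] and Dayanik and Karatzas [6]. Peskir [11] and Sexton [12] express this majorant through the Legendre transform, and [12, Theorem 3] obtains optimal two-point rules for upper semicontinuous rewards with the help of the general theory of optimal stopping. Lamberton and Zervos [10] treat measurable non-negative rewards through a variational inequality.

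The closest earlier work is that of Beibel and Lerche [1, 2]. They divide the reward by a convex combination of the two fundamental solutions, and choose the combination so that the suprema of the ratio on the two sides of $x$ agree. Such a combination need not exist, so one-sided and two-sided problems are handled separately. Christensen and Irle [5] develop this method and obtain the dual formula for the value. The shortest version known to us is in Christensen [4, Theorems 2.2 and 2.6], specialized to the case of no ambiguity. It gives the value for measurable non-negative rewards and natural boundaries. It has three cases, and in the third the continuity of the suprema is obtained by passing to reciprocals and using concavity.

The idea of balancing two suprema is due to Beibel and Lerche, and the subtraction of a linear term comes from the Legendre transform. Our contribution is to combine them on a compact interval. We divide once by the sum of the fundamental solutions and place the free parameter in an additive term. The two maxima are then Lipschitz in the parameter and *always* cross, whatever the sign of the reward and the type of the boundaries. Section 2 contains the one probabilistic lemma, Section 3 proves weak duality and Section 4 proves the theorem. Examples are given in Section 5.

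## 2 Stopping Rule Analysis

We use the following standard facts; see [3, II.10] or [9, Section 4.6]. The equation $Af=\alpha f$ has positive solutions $\phi$ and $\psi$ on $(x_l,x_r)$, with $\phi$ strictly decreasing and $\psi$ strictly increasing. Extend them to the endpoints by taking limits. Then

- $\phi(x_l)=\infty$ if and only if $x_l$ is inaccessible;
- $\psi(x_l)>0$ if and only if $x_l$ is an entrance boundary point.

The same statements hold at $x_r$ with $\phi$ and $\psi$ interchanged. In particular, $\psi/\phi$ increases from $0$ to $\infty$. Writing $\tau_z=\inf\{t\ge0:X(t)=z\}$, we have, for $y\in S$,
$$E_y[e^{-\alpha\tau_b}]=\frac{\psi(y)}{\psi(b)}\quad(y\le b),\qquad E_y[e^{-\alpha\tau_a}]=\frac{\phi(y)}{\phi(a)}\quad(y\ge a), \tag{2.1}$$
whenever the denominator is positive and finite. We adopt the convention $0\cdot\infty=0$.

For $x_l\le a\le x\le b\le x_r$, the *two-point rule* is $\tau_{a,b}=\tau_a\wedge\tau_b$. If $x$ is an entrance boundary point, we instead set $\tau_{x_l,b}=\tau_b$ when $x=x_l$ and $\tau_{a,x_r}=\tau_a$ when $x=x_r$. By continuity of paths these rules belong to $\mathcal A$. Let $J_r^*(x)=\sup_{a,b}J_r(\tau_{a,b};x)$.

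For $\tau\in\mathcal A$, let $\mu_\tau$ be the discounted stopping distribution on $S$, defined by $\int f\,d\mu_\tau=E[e^{-\alpha\tau}f(X(\tau))]$. Thus $J_r(\tau;x)=\int g_r\,d\mu_\tau$.

**Lemma 2.1** *Let $\tau\in\mathcal A$.*

*(a) $\int\psi\,d\mu_\tau\le\psi(x)$. Equality holds if $\tau\le\tau_b$ for some $b\ge x$ with $\psi(b)<\infty$. In particular, it holds if $x_r$ is absorbing.*

*(b) $\int\phi\,d\mu_\tau\le\phi(x)$. Equality holds if $\tau\le\tau_a$ for some $a\le x$ with $\phi(a)<\infty$. In particular, it holds if $x_l$ is absorbing.*

*Proof.* By symmetry we need only prove (a), and we may assume $\psi(x)<\infty$. If $\tau\le\tau_b$, then (2.1) and the strong Markov property at $\tau$ give
$$\psi(x)=\psi(b)E[e^{-\alpha\tau_b}]=\psi(b)E\left[e^{-\alpha\tau}E_{X(\tau)}[e^{-\alpha\tau_b}]\right]=\int\psi\,d\mu_\tau .$$
If $x_r$ is absorbing, this applies to every $\tau\in\mathcal A$ with $b=x_r$. Otherwise, apply it to $\tau\wedge\tau_b$ to get $E[e^{-\alpha\tau}\psi(X(\tau));\,\tau\le\tau_b]\le\psi(x)$. Now let $b\uparrow x_r$, so that $\tau_b\uparrow\infty$, and use monotone convergence. $\square$

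## 3 Dual LP and Weak Duality

The restricted dual linear program of [8] is
$$\begin{cases}\text{Minimize} & \widehat J_r(c_1,c_2;x)=c_1\phi(x)+c_2\psi(x)\\ \text{Subject to} & c_1\phi(y)+c_2\psi(y)\ge g_r(y),\quad\forall y\in S,\\ & c_1,c_2\in\mathbb R.\end{cases} \tag{3.1}$$
Its value is denoted by $V_{rdlp}(x)$. The next definition expresses complementary slackness for this program.

**Definition 3.1** *Let $x_l\le a\le x\le b\le x_r$ and $h=c_1\phi+c_2\psi$. The pair $(c_1,c_2)$ is* in contact *at $(a,b)$ if both of the following hold:*

*(a) $h(a)=g_r(a)$ when $\phi(a)<\infty$, and $c_1=0$ when $\phi(a)=\infty$;*

*(b) $h(b)=g_r(b)$ when $\psi(b)<\infty$, and $c_2=0$ when $\psi(b)=\infty$.*

Our only assumption on the reward is [8, Condition 4.1], which we restate.

**Condition 3.2** *The function $g_r$ is upper semicontinuous on $S$. If $x_l$ is inaccessible, then $g_r(y)/\phi(y)\to0$ as $y\to x_l$. If $x_r$ is inaccessible, then $g_r(y)/\psi(y)\to0$ as $y\to x_r$.*

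Under this condition, Section 4 constructs a feasible pair with finite objective. Lemma 2.1 then shows that $g_r^+$ is $\mu_\tau$-integrable, so $J_r(\tau;x)$ is well defined in $[-\infty,\infty)$.

**Theorem 3.3 (Weak Duality)** *Assume Condition 3.2 and let $(c_1,c_2)$ be feasible for (3.1). Then $J_r(\tau;x)\le\widehat J_r(c_1,c_2;x)$ for every $\tau\in\mathcal A$. If the pair is in contact at $(a,b)$, equality holds for $\tau=\tau_{a,b}$.*

*Proof.* If $x_l$ is inaccessible, dividing the constraint by $\phi(y)$ and letting $y\to x_l$ shows that $c_1\ge0$. If $x_l$ is absorbing, Lemma 2.1(b) holds with equality. Either way, $c_1\int\phi\,d\mu_\tau\le c_1\phi(x)$. The same reasoning applies to $\psi$, so
$$\int g_r\,d\mu_\tau\;\le\;c_1\int\phi\,d\mu_\tau+c_2\int\psi\,d\mu_\tau\;\le\;c_1\phi(x)+c_2\psi(x). \tag{3.2}$$

Now assume contact and take $\tau=\tau_{a,b}$. This rule stops only at $a$, if $\phi(a)<\infty$, or at $b$, if $\psi(b)<\infty$. Hence the first inequality in (3.2) is an equality. So is the second, because for each term either the coefficient is zero or Lemma 2.1 holds with equality. $\square$

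## 4 Strong Duality

The following is [8, Theorem 4.6], with Conditions 3.1 and 4.5 of that paper omitted from the hypotheses.

**Theorem 4.1 (Strong Duality)** *Assume Condition 3.2, and let $x$ be an interior point or an entrance boundary point. Then there are $a^*\in[x_l,x]$, $b^*\in[x,x_r]$ and a pair $(c_1^*,c_2^*)$, feasible for (3.1), such that*
$$J_r(\tau_{a^*,b^*};x)=J_r^*(x)=V_r(x)=V_{rdlp}(x)=\widehat J_r(c_1^*,c_2^*;x). \tag{4.1}$$

*Proof.* By Theorem 3.3, each term of (4.1) is at most the next, and the two outer terms agree under contact. It therefore suffices to find a feasible pair that is in contact at some $(a^*,b^*)$.

Let $x$ be an interior point, and scale $\phi$ and $\psi$ so that $\phi(x)=\psi(x)=1$. Define
$$G=\frac{g_r}{\phi+\psi},\qquad u=\frac{\psi-\phi}{\psi+\phi}.$$
At an inaccessible endpoint give these functions their limiting values; by Condition 3.2, the limit of $G$ is $0$. On the compact interval $[x_l,x_r]\subset[-\infty,\infty]$, the function $G$ is real-valued and upper semicontinuous. The function $u$ is continuous and increases from $-1$ to $1$, with $u(x)=0$. So for each $s\in\mathbb R$ the maxima
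$$L(s)=\max_{x_l\le y\le x}\,[G(y)-su(y)],\qquad R(s)=\max_{x\le y\le x_r}\,[G(y)-su(y)]$$
are attained. Both $L$ and $R$ are Lipschitz, since $|u|\le1$.

For $s\ge0$ we have $L(s)\ge G(x_l)+s$ and $R(s)\le\max G$, so $L-R\to\infty$ as $s\to\infty$. Symmetrically, $L-R\to-\infty$ as $s\to-\infty$. By the intermediate value theorem there is an $s$ with $L(s)=R(s)=:v$. Let $a^*\le x\le b^*$ be corresponding maximizers. Then
$$G\le v+su\ \text{ on }[x_l,x_r],\qquad\text{with equality at }a^*\text{ and }b^*. \tag{4.2}$$

Put $c_1^*=v-s$ and $c_2^*=v+s$, so that $(\phi+\psi)(v+su)=c_1^*\phi+c_2^*\psi$ on $S$. Multiplying (4.2) by $\phi+\psi$ shows that this pair is feasible, and that its constraint is an equality at whichever of $a^*,b^*$ lie in $S$. If $a^*=x_l$ is inaccessible, equality in (4.2) reads $0=v-s=c_1^*$. If $b^*=x_r$ is inaccessible, it reads $0=v+s=c_2^*$. The pair is thus in contact at $(a^*,b^*)$.

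If $x$ is an entrance boundary point, say $x=x_l$, no balancing is needed. Since $\psi(x_l)>0$, the function $g_r/\psi$, given the value $0$ at $x_r$ if $x_r$ is inaccessible, is upper semicontinuous on $[x_l,x_r]$. Let $c_2^*$ be its maximum and $b^*$ a maximizer. Then $(0,c_2^*)$ is feasible and in contact at $(x_l,b^*)$. $\square$

**Remark 4.2** *The form of the optimal rule is read off from the maximizers after the proof is complete. For interior $x$, the rule stops at once if $a^*=x$ or $b^*=x$. Otherwise it is two-sided, is one-sided or never stops, according as none, one or both of $a^*,b^*$ are inaccessible endpoints.*

### 4.1 Value Function and Smooth Pasting

The same certificate determines the value function between the stopping locations and yields smooth pasting.

**Corollary 4.3** *Assume Condition 3.2 and let $x$ be an interior point. Let $a^*$, $b^*$ and $h^*=c_1^*\phi+c_2^*\psi$ be as constructed above.*

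*(a) For every initial value $y\in(a^*,b^*)$, the rule $\tau_{a^*,b^*}$ is optimal and $V_r(y)=h^*(y)$.*

*(b) If $z\in\{a^*,b^*\}$ is an interior point at which $g_r$ is differentiable, then $g_r'(z)=(h^*)'(z)$.*

*Proof.* Feasibility and contact are unaffected when $x$ is replaced by $y$, so (a) follows from Theorem 3.3. For (b), note that $h^*-g_r$ is non-negative and vanishes at $z$. $\square$

## 5 Examples

The first example lies outside the hypotheses of [8]. The other two show why the boundary conventions of Section 1 are needed.

**Example 5.1 (Reward with a Cusp)**
Let $X$ be Brownian motion and $\alpha=1/2$, so that $\phi(y)=e^{-y}$ and $\psi(y)=e^{y}$. The reward $g_r(y)=(1-|y|^{1/2})^+$ satisfies Condition 3.2. It violates [8, Condition 4.5], because its difference quotients at $0$ are unbounded. Since $g_r(y)\le e^{-|y|}$, for $x\ge0$ the pair $(1,0)$ is feasible and in contact at $(0,\infty)$. By symmetry, $\tau_0$ is optimal for every $x$ and $V_r(x)=e^{-|x|}$.

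**Example 5.2 (Negative Reward at an Absorbing Boundary)**
Let $x_l$ be absorbing and $x_r$ natural. Fix an interior point $z$ and $\epsilon>0$, and set $g_r=\min\{\psi,\psi(z)\}-\epsilon\phi$. For $x<z$, the pair $(-\epsilon,1)$ is feasible and in contact at $(x,x)$. Hence
$$V_r(x)=V_{rdlp}(x)=\psi(x)-\epsilon\phi(x),$$
which is negative for $x$ near $x_l$. No non-negative combination of $\phi$ and $\psi$ gives this value. Moreover, if waiting beyond $\zeta$ were allowed, the rule $\tau\equiv\infty$ would earn $0>V_{rdlp}(x)$, and (4.1) would be false.

The problem in which such waiting is allowed also follows from Theorem 4.1. If $g_r\ge0$ at the absorbing endpoints, replacing $\tau$ by $\tau\wedge\zeta$ cannot lower the reward, so (4.1) holds unchanged. In general, apply the theorem with $g_r$ replaced by $g_r^+$ at those endpoints, which preserves Condition 3.2. The resulting rule is optimal once it is modified never to stop at an absorbing endpoint with negative reward.

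**Example 5.3 (Entrance Boundary)**
Let $x_l$ be an entrance boundary point and $x_r$ natural. Fix an interior point $z$ and let $g_r=I_{\{x_l,z\}}$. For $x_l<x<z$, the pair $(0,1/\psi(z))$ is feasible and in contact at $(x_l,z)$. It is the only optimal pair: we have $\int\phi\,d\mu_{\tau_z}\le\phi(z)<\phi(x)$, so equality in (3.2) forces $c_1=0$. This pair does not majorize $g_r$ at $x_l$. Thus (4.1) would fail if the constraint were also imposed at $x_l$, a point that $X$ never visits. When $g_r$ is continuous at $x_l$, that extra constraint is redundant.

Now take $g_r=I_{\{z\}}$ and $x=x_l$. The value is $\psi(x_l)/\psi(z)>0$, whereas stopping at once earns $0$. This is why $\tau_{x_l,b}$ must be read as $\tau_b$.

## 6 Concluding Remarks

After division by $\phi+\psi$, strong duality reduces to (4.2): some affine function of $u$ lies above $G$ and touches it on both sides of $x$. The touching points are the stopping locations, and the affine function is the dual solution. The argument needs no formula for the reward of a two-point rule, no analysis of the continuation region and no general theory of optimal stopping.

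The proof of Theorem 4.1 uses the equation (1.1) only through the facts recalled at the start of Section 2. It therefore applies to any regular diffusion for which those facts hold.

## References

[1] M. Beibel and H.R. Lerche, A new look at optimal stopping problems related to mathematical finance, *Statist. Sinica,* **7** (1997), 93-108.

[2] M. Beibel and H.R. Lerche, Optimal stopping of regular diffusions under random discounting, *Theory Probab. Appl.,* **45** (2001), 547-557.

[3] A.N. Borodin and P. Salminen, *Handbook of Brownian Motion - Facts and Formulae,* 2nd ed., Birkhäuser, Basel (2002).

[4] S. Christensen, Optimal decision under ambiguity for diffusion processes, arXiv:1110.3897.

[5] S. Christensen and A. Irle, A harmonic function technique for the optimal stopping of diffusions, *Stochastics,* **83** (2011), 347-363.

[6] S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, *Stochastic Process. Appl.,* **107** (2003), 173-212.

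[7] E.B. Dynkin and A.A. Yushkevich, *Markov Processes: Theorems and Problems,* Plenum Press, New York (1969).

[8] K. Helmes and R.H. Stockbridge, Construction of the value function and optimal rules in optimal stopping of one-dimensional diffusions, *Adv. in Appl. Probab.,* **42** (2010), 158-182. (Statement and equation numbers refer to the preprint version.)

[9] K. Itô and H.P. McKean, Jr., *Diffusion Processes and their Sample Paths,* Springer-Verlag, New York (1974).

[10] D. Lamberton and M. Zervos, On the optimal stopping of a one-dimensional diffusion, *Electron. J. Probab.,* **18** (2013), no. 34, 1-49.

[11] G. Peskir, A duality principle for the Legendre transform, *J. Convex Anal.,* **19** (2012), 609-630.

[12] J. Sexton, Nash equilibrium and the Legendre transform in optimal stopping games with one dimensional diffusions, arXiv:1301.0028.
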